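# The Limits of Parallel Exploration in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of feedback does optimal exploration require? In Gaussian process (kernel) bandits, $O(\log\log T)$ batches suffice to reach the standard regret bounds. We compare instead with the best sequential algorithm for the kernel at hand. In the worst case over kernels, the number of batches needed is then the maximum information gain $\gamma_T$, up to subpolynomial factors. For every kernel, $O(\gamma_T\log T)$ batches suffice to simulate any sequential algorithm at a constant multiple of its regret. Our main result is a converse: for every $\delta>0$, there are kernels for which $\gamma_T^{1-\delta}$ batches force regret *polynomially* larger than the sequential minimax regret. Thus $T^{1/2-\delta}$ batches can be too few over the RKHS unit ball. For stochastic linear bandits with bounded payoffs and a fixed decision set, even $T^{1-\delta}$ batches can be too few. We also prove a polynomial lower bound for the ordinary quadratic kernel.

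## 1. Introduction

An experimenter who runs many trials at once saves time, but must design each trial without the results of the others. Desautels et al. (2012) asked how much this costs when the payoff function is modeled with a kernel. They showed that, after an initialization phase, their GP-BUCB algorithm retains the regret bound of sequential GP-UCB up to a constant factor. Later work reached sharper bounds with only $O(\log\log T)$ batches.

These results compare a parallel algorithm with a sequential *upper bound*. For standard kernels in low dimension the best such bounds are nearly tight. In high dimension they can be loose by polynomial factors, which leaves open whether the *optimal* sequential performance can be parallelized. One might expect that it can. The payoffs are linear in an unknown parameter, the parameter set is convex and symmetric, and the environment never changes.

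We show that it cannot, and we determine the worst-case number of batches up to subpolynomial factors. A general simulation, GP-Replay, matches every sequential algorithm within a factor of four using $O(\gamma_T\log T)$ batches. Conversely, we construct decision sets on which $\gamma_T^{1-o(1)}$ batches are necessary. For linear bandits with bounded payoffs, a batch size of $T^\delta$ can already increase the minimax regret by a power of $T$.

**Related Work** Srinivas et al. (2010) bounded regret in terms of $\gamma_T$. Parallel and delayed versions are due to Desautels et al. (2012), Vakili et al. (2023) and Takeno & Iwazaki (2026), among others. Li & Scarlett (2022) obtain regret $\tilde O(\sqrt{T\gamma_T\log|D|})$ on a decision set $D$ with $O(\log\log T)$ batches, and Ma et al. (2026) refine this result. Ma & Scarlett (2026) prove a general lower bound of order $\sqrt{T\gamma_T/\log T}$. Our separation lies in the gap left by the factor $\log|D|$, or its covering-number analogue.

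To our knowledge, the best previous lower bound on the number of batches needed for minimax regret, in stochastic linear or kernel bandits with a fixed decision set, is $\Omega(\log\log T)$ (Perchet et al., 2016; Gao et al., 2019; Li & Scarlett, 2022). Polynomial lower bounds are known when an adversary changes the decision set over time (Han et al., 2020).

The closest work is by Maiti et al. (2026), who separate adaptive from *single-batch* best-arm identification using a union of orthogonal balls. We borrow their block structure, and their observation that estimating the value of a block can be cheaper than optimizing within it. We take the use of locally decodable codes to transfer round lower bounds from the property testing work of Canonne & Gur (2018). Our tree lemma resembles list decoding of tree codes (Braverman & Efremenko, 2014). GP-Replay combines a queue-based reduction in the spirit of Joulani et al. (2013), Gaussian data splitting (Rasines & Young, 2023), and determinant doubling (Abbasi-Yadkori et al., 2011).

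## 2. Problem Statement and Background

An algorithm selects $x_1,\dots,x_T\in D$ and observes $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,1)$ are independent. Its regret is $R_T=\sum_{t\le T}[\sup_D f-f(x_t)]$. The letter $C$ and all implied constants are absolute.

**The Problem: Batched Selection** An *$M$-batch algorithm* submits its decisions in at most $M$ groups. The size and contents of each group may depend on all feedback from earlier groups. A fixed batch size $B$ is a special case, with $M=\lceil T/B\rceil$. For a class $\mathcal F$ of payoff functions, let
$$R_T^*(\mathcal F,M)=\inf_{M\text{-batch algorithms}}\ \sup_{f\in\mathcal F}\mathbb E R_T .$$
The sequential minimax regret is $R_T^*(\mathcal F)=R_T^*(\mathcal F,T)$.

**Modeling $f$ via Kernels** Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $f=\langle\theta,\phi(\cdot)\rangle$, so that $\|f\|_k=\|\theta\|$ is the norm in the reproducing kernel Hilbert space (RKHS). We use two standard classes:

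- $\mathcal F_k=\{f:\|f\|_k\le1\}$, for kernels with $k(x,x)\le1$.
- $\mathcal F_\infty=\{f=\langle\theta,\phi(\cdot)\rangle:\|f\|_\infty\le1\}$, for compact $\phi(D)\subset\mathbb R^n$. This is the stochastic linear bandit with bounded payoffs.

With $W_t=\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$, the maximum information gain is
$$\gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\log\det(I+W_T).$$

## 3. The GP-Replay Algorithm

Observations with design matrix $V$ are summarized by a statistic $z\sim\mathcal N(V\theta,V)$. If $\phi(x)\phi(x)^\top\preceq V$, an observation at $x$ can be split off from $z$, even if $x$ was never evaluated. GP-Replay uses this fact to answer the queries of a sequential algorithm $\mathcal A$ from a reserve of data. It runs real experiments only when the reserve is low.

**Algorithm 1 GP-Replay**

Set $\kappa=1/(12\log 4T)$, $V=2\kappa I$ and $z=\sqrt{2\kappa}\,\xi$, where $\xi$ is standard Gaussian (an isonormal process in infinite dimension). For $t=1,\dots,T$:

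1. Obtain $x_t$ from $\mathcal A$, append it to a queue, and put $\phi_t=\phi(x_t)$.
2. If $V-\phi_t\phi_t^\top\not\succeq\kappa I$, submit a batch containing each queued decision twice, and empty the queue. For each result $(x,y)$, add $\phi(x)\phi(x)^\top$ to $V$ and $y\phi(x)$ to $z$.
3. Give $\mathcal A$ the answer $\tilde y_t\sim\mathcal N\big(\langle V^{-1}\phi_t,z\rangle,\ 1-\langle\phi_t,V^{-1}\phi_t\rangle\big)$.
4. Subtract $\phi_t\phi_t^\top$ from $V$ and $\tilde y_t\phi_t$ from $z$.

Finally, submit the remaining queue twice. Halt as soon as $T$ real decisions have been made.

## 4. Regret Bounds

All proofs are in the appendix. We begin with the guarantee for GP-Replay.

**Theorem 1.** *For every kernel, every sequential algorithm $\mathcal A$, and every $f$ with $\|f\|_k\le1$ and $\|f\|_\infty\le1$, GP-Replay satisfies*
$$\mathbb E R_T\le4\,\mathbb E R_T(\mathcal A)+1 .$$
*It uses at most $1+\log_2\det(I+W_T/\kappa)=O(1+\gamma_T\log T)$ batches.*

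For $\mathcal F_\infty$, the Kiefer–Wolfowitz theorem gives coordinates in which $\|\phi(x)\|^2\le n$ and $\|\theta\|\le\|f\|_\infty$. Hence $O(n\log T)$ batches suffice there.

With a fixed batch size or delay $B$, one can play arbitrarily while waiting for each request. This adds $O(\|f\|_\infty B\gamma_T\log T)$ regret, comparable to the initialization cost of GP-BUCB. The rest of this section shows that the dependence on $\gamma_T$ is necessary.

*Table 1.* Parameters of the construction. Here $v\ge600$ is an integer, $q\ge\max\{q_0,2\cdot v!\}$ is a power of two, and $q_0$ is a large absolute constant.

| Quantity | Value |
|---|---|
| Block dimension, number of blocks, total dimension | $m=q^v,\quad J=q^{46},\quad n=Jm$ |
| Tree depth | $L=n/q^{207}=m/q^{161}$ |
| Perturbation, accuracy, block scale | $\eta=q^{-3},\quad\alpha=q^{-28},\quad r=\sqrt{J/m}$ |
| Norm bound, payoff scale | $S\in\{1,1/r\},\quad\rho=rS$ |
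| Signal size, horizon | $\lambda=S/\sqrt n,\quad T=n^2/(q^7S^2)$ |

**A Sequential Computation on Codewords** Index the coordinates of $\mathbb R^m$ by $\mathbb F_q^v$. Let $\mathcal C$ be the set of $c\in\{\pm1\}^m$ whose product along every affine line is $1$. This is a binary linear code, and each symbol $c_a$ can be recovered from any line through $a$.

Consider a complete binary tree of depth $L$. Each internal node $w$ carries a position $a(w)$, and its two outgoing edges carry the signs $\pm1$. Following the sign $c_{a(w)}$ at each node leads to a leaf $\ell(c)$. Finding this leaf takes $L$ sequential reads. For a suitable tree, many more reads do not substitute for rounds.

**Lemma 1.** *There is a tree with the following property. Any procedure that reads at most $3m/q^2$ coordinates of a uniform $c\in\mathcal C$, in $R\ge0$ rounds, guesses $\ell(c)$ with probability at most $(m+1)^R2^{-L/2}$.*

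**From the Tree to a Decision Set** Fix this tree. A minimax algorithm must handle every real parameter vector, so we must extend the computation beyond codewords. The optimal payoff must also be a convex function of the parameter. Local decoding gives an extension smooth enough for the curvature of the Euclidean norm to supply this convexity. For $u\in\mathbb R^m$, define
$$b_a(u)=\mathbb E_\Lambda\prod_{a'\in\Lambda\setminus\{a\}}\sin\!\big(\tfrac\pi2\sqrt m\,u_{a'}\big),\tag{1}$$
where $\Lambda$ is a uniform line through $a$. For a leaf $\ell$ whose path has positions $a_1,\dots,a_L$ and signs $s_1,\dots,s_L$, define the soft minimum
$$g_\ell(u)=-\frac1\beta\log\sum_{j=1}^Le^{-\beta s_jb_{a_j}(u)},\qquad\beta=2\log L.\tag{2}$$
Given a set $Y$ of leaves, put $h(0)=0$ and
$$G(u)=\max\Big\{0,\max_{\ell\in Y}g_\ell(u)\Big\},\qquad h(\theta)=\|\theta\|\big(1+\eta\,G(\theta/\|\theta\|)\big).$$

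**Lemma 2.** *For every $Y$ there is a compact convex $K\subset\mathbb R^m$, lying between the centered balls of radii $1$ and $2$, with $h(\theta)=\max_{x\in K}\langle x,\theta\rangle$. For $c\in\mathcal C$, we have $h(c)=(1+\eta/2)\sqrt m$ if $\ell(c)\in Y$, and $h(c)=\sqrt m$ otherwise.*

Split $\mathbb R^n$ into $J$ orthogonal blocks of dimension $m$, and write $\theta=(\theta_1,\dots,\theta_J)$. The set $D$ consists of the $2n$ signed *coordinate decisions* $\pm e_j$, together with a copy of $rK$ in each block, whose elements we call *dense decisions*. We use the kernel $k(x,x')=\langle x,x'\rangle$.

The best dense payoff in block $i$ is $rh(\theta_i)$. A sequential algorithm can evaluate every block by walking down the tree, and then learn only the best block in full.

**Lemma 3.** *For every $Y$, some sequential algorithm has $\mathbb E R_T\le CT\rho q^{-28}$ whenever $\|f\|_\infty\le1$ and $\max_i\|\theta_i\|\le S$.*

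A batched algorithm has too few rounds to walk down the tree, and too few samples to learn most blocks in full.

**Lemma 4.** *There is a set $Y$ with the following property. If $\theta_i=\lambda c^i$ for independent uniform $c^1,\dots,c^J\in\mathcal C$, then every algorithm with $M\le L/q$ batches has $\mathbb E R_T\ge T\rho q^{-26}/6$.*

Together these lemmas give our main result.

**Theorem 2.** *Let $v$ and $q$ be as in Table 1, and let $n=q^{v+46}$. There is a compact subset $D$ of the unit ball of $\mathbb R^n$ such that, for the linear kernel,*
$$R_T^*(\mathcal F,M)\ \ge\ q\,R_T^*(\mathcal F)\qquad\text{for all }M\le n/q^{208},$$
*in each of the following cases:*

1. *$\mathcal F=\mathcal F_k$ and $T=n^2/q^7$.*
2. *$\mathcal F=\mathcal F_\infty$ and $T=nq^{85}$.*

Here $\gamma_T\le\frac n2\log(1+T/n)$. Given $\delta>0$, fix $v$ so that $q^{294}\le n^\delta$, and let $q$ grow. The loss factor $q$ is then a fixed power of $T$. It applies to $\gamma_T^{1-\delta}$ batches in both cases, to $T^{1/2-\delta}$ batches in case 1, and to $T^{1-\delta}$ batches in case 2.

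Alternatively, let $v$ grow and take $q$ as small as permitted. Then $q=\exp\Theta(\sqrt{\log n\log\log n})$, so $\gamma_T^{1-o(1)}$ batches are needed even to come within a polylogarithmic factor of the minimax regret. The exponent of $\gamma_T$ in Theorem 1 is therefore optimal.

## 5. A Standard Kernel

The decision set above is designed to be hard. A weaker form of the same effect occurs for $k(x,x')=\langle x,x'\rangle^2$.

**Theorem 3.** *Let $D$ be the unit ball of $\mathbb R^d$, and let $\mathcal F_\infty$ consist of the functions $x^\top\Theta x$ with $\Theta$ symmetric and $\|\Theta\|_{\rm op}\le1$. For $d$ large, $T=d^3$ and $M\le d^{1/8}$,*
$$R_T^*(\mathcal F_\infty,M)\ge\frac{T}{CM^7\sqrt{\log d}}.$$

For comparison, Huang et al. (2021) report regret $\tilde O(d^{2/5}T^{4/5})=\tilde O(T^{14/15})$ for a sequential power method. Reaching that rate requires polynomially many batches. With polylogarithmically many, the regret is nearly linear.

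## 6. Conclusions

We have shown that the information gain determines, in the worst case over kernels, how many rounds of feedback optimal exploration needs. About $\gamma_T$ batches always suffice, and substantially fewer can cost a polynomial factor in regret. Our lower bounds concern high-dimensional problems whose horizon is polynomial in the dimension, so they are consistent with the positive results for fixed low-dimensional kernels. We have not optimized the exponents in Table 1. The exact tradeoff between the number of batches and the loss factor remains open.

## A. Proof of Theorem 1

We analyze the full run without the halting rule, since halting only reduces the regret and the number of batches.

*Number of batches.* Let $s$ be the last step at which a batch was submitted, with $s=0$ initially. At the start of step $t$ we have $V=2\kappa I+2W_s-W_{t-1}$. A batch is therefore submitted exactly when $\kappa I+W_t\not\preceq2(\kappa I+W_s)$. Since $W_t\succeq W_s$, this implies $\det(I+W_t/\kappa)>2\det(I+W_s/\kappa)$. The stated count follows, using $\log(1+u/\kappa)\le\kappa^{-1}\log(1+u)$. After a submission, $V-\phi_t\phi_t^\top=2\kappa I+W_t$, so step 3 is always well defined.

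*Regret.* Consider an ideal run initialized with $z=2\kappa\theta+\sqrt{2\kappa}\,\xi$. We claim that $z\sim\mathcal N(V\theta,V)$ given the history seen by $\mathcal A$. This history determines $V$. The claim holds initially, and step 2 preserves it.

In step 3, $\tilde y_t$ has mean $f(x_t)$, variance $1$, and covariance $\phi_t$ with $z$. Thus $z-\tilde y_t\phi_t$ is independent of $\tilde y_t$, with mean $(V-\phi_t\phi_t^\top)\theta$ and covariance $V-\phi_t\phi_t^\top$. This proves the claim. It also shows that in the ideal run $\mathcal A$ receives feedback with exactly the correct law.

The actual and ideal runs differ by a shift of $\xi$. Under the actual law, their log likelihood ratio is $\mathcal N(u/2,u)$, where $u=2\kappa\|\theta\|^2\le1/(6\log4T)$. It exceeds $\log2$ with probability at most $\exp(-(\log2-u/2)^2/(2u))\le1/(4T)$. The simulated decisions therefore have expected regret at most $2\,\mathbb ER_T(\mathcal A)+\frac12$. Each is really played at most twice. ∎

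## B. Proof of Theorem 2

Since $v!\le q$, both $\log m$ and $\log T$ are $O(\log^2q)$. We use this throughout.

### B.1. Proof of Lemma 1

*Dimension of the code.* Every polynomial over $\mathbb F_q$ of total degree at most $q-2$ sums to zero on every line. The line–point incidence matrix has the same rank over $\mathbb F_2$ and $\mathbb F_q$. Hence
$$\dim\mathcal C\ge\binom{q-2+v}{v}\ge\frac{m}{2\cdot v!}\ge\frac mq .$$
Choose a set $\mathcal I$ of $m/q$ positions whose coordinate functionals on $\mathcal C$ are linearly independent. Draw all positions $a(w)$ independently and uniformly from $\mathcal I$.

*Choice of the tree.* Let $U$ be a set of at most $3m/q^2$ positions. Call a node $w$, and its outgoing edges, *$U$-free* if $c_{a(w)}$ is determined on $\mathcal C$ by the coordinates in $U$ and those at the proper ancestors of $w$. These coordinates determine at most $|U|+L$ positions of $\mathcal I$. So, revealing positions from the root downward, each node is free with conditional probability at most $4/q$.

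Call $w$ *$U$-cheap* if every final segment of the path from the root to $w$ has at least half of its edges free. The union of the paths to all cheap nodes is a subtree with at least half of its edges free. Indeed, when the paths are added one at a time, each contributes a final segment.

There are at most $4^s$ subtrees with $s$ edges containing the root. If half of the edges of such a subtree are free, then at least $s/4$ of its at most $s$ internal nodes are free. So some such subtree exists with probability at most $8^s(4/q)^{s/4}\le8^{-s}$.

Sum this bound over $s>m$ and the at most $2^m$ sets $U$, and separately over $s\ge1$ for $U=\emptyset$. The total is less than $1$. We can thus fix a tree in which every $U$ has at most $m+1$ cheap nodes, and only the root is $\emptyset$-cheap.

*Progress per round.* Condition on the procedure's random seed. Let $U_j$ be the set of positions read in rounds $1,\dots,j$. Given these reads, $c$ is uniform on an affine subspace. Let $P_j(w)$ be the conditional probability that its path visits $w$, and define
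$$\Phi_j=\max_w\,2^{\mathrm{depth}(w)/2}P_j(w).$$
The probability $P_j$ halves along each edge that is not $U_j$-free, and does not increase along any other edge. Every maximizer is therefore $U_j$-cheap, since otherwise some ancestor would score higher. In particular $\Phi_0=1$.

The set $U_j$ is chosen before the answers of round $j$ arrive, and $P_j(w)$ is a martingale. Therefore
$$\mathbb E[\Phi_j\mid\text{earlier rounds}]\le\sum_{w\ U_j\text{-cheap}}2^{\mathrm{depth}(w)/2}P_{j-1}(w)\le(m+1)\Phi_{j-1}.$$
The success probability is at most $2^{-L/2}\,\mathbb E\Phi_R$. ∎

### B.2. Proof of Lemma 2

The lines through $a$ partition the other positions. By Cauchy–Schwarz, every $w\in\mathbb R^m$ satisfies
$$m\,\mathbb E_\Lambda\Big(\sum_{a'\in\Lambda\setminus\{a\}}|w_{a'}|\Big)^2\le q^2\|w\|^2 .$$
Differentiating (1) now gives, on all of $\mathbb R^m$,
$$\|\nabla b_a\|\le2q,\qquad\|\nabla^2b_a\|_{\rm op}\le4q^2.\tag{3}$$
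From (2), $g_\ell$ lies between $\min_js_jb_{a_j}-\frac12$ and $\min_js_jb_{a_j}$. Its gradient has norm at most $2q$, and its Hessian has norm at most $4(1+\beta)q^2$.

Consider $H_\ell(\theta)=\|\theta\|(1+\eta g_\ell(\theta/\|\theta\|))$. By homogeneity, its Hessian at a unit vector $u$ annihilates $u$. In a unit direction $w\perp u$, its second derivative is
$$1+\eta\big(g_\ell(u)-\langle\nabla g_\ell(u),u\rangle+w^\top\nabla^2g_\ell(u)w\big)\ge1-C\eta q^2\log m>0 .$$
So $H_\ell$ is convex on segments that avoid $0$, and by continuity it is convex everywhere. Thus $h=\max\{\|\cdot\|,\max_{\ell\in Y}H_\ell\}$ is convex and positively homogeneous, with $\|\theta\|\le h(\theta)\le2\|\theta\|$. It is therefore the support function of a set $K$ as stated.

For $c\in\mathcal C$ we have $b_a(c/\sqrt m)=c_a$. At this point $g_{\ell(c)}=\frac12$, and $g_\ell\le-1$ for every other leaf. ∎

### B.3. Proof of Lemma 3

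Table 1 gives $\rho\le1$ and
$$T\alpha^3\rho^2=nq,\qquad T\alpha=n^2/(q^{35}S^2).\tag{4}$$
By Gaussian, chi-square and Hoeffding tail bounds, all estimates below are simultaneously accurate with probability at least $1-1/T$. The failure event contributes $O(1)$ regret. Dense payoffs have absolute value at most $2\rho$.

*Step 0: large coordinates.* For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge\rho/2$, estimate every coordinate of $\theta$ to within $\epsilon$. Each stage uses $O(n\epsilon^{-2}\log T)$ samples.

If some estimate exceeds $5\epsilon$ in absolute value, then a coordinate decision is optimal. In that case switch to the MOSS algorithm on these $2n$ decisions, which has regret $O(\sqrt{nT})$ (Lattimore & Szepesvári, 2020, Theorem 9.1). Otherwise $\|f\|_\infty\le6\epsilon$, so each sample of the next stage costs $O(\epsilon)$.

The total cost is $O(n\rho^{-1}\log T+\sqrt{nT})$, which is $O(T\rho\alpha)$ by (4). If no switch occurs, then $\|f\|_\infty\le6\rho$ and we continue.

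*Step 1: norms.* Sample each coordinate $\tau=T\alpha/n=q/(\alpha\rho)^2$ times. The empirical mean $\tilde\theta$ estimates every coordinate to within $\alpha\rho$. With $\epsilon'=Cm^{1/4}\sqrt{\log T/\tau}$, we also have
$$\big|\|\tilde\theta_i\|^2-m/\tau-\|\theta_i\|^2\big|\le2\|\theta_i\|\epsilon'+\epsilon'^2 .$$
Hence $N_i=(\|\tilde\theta_i\|^2-m/\tau)_+^{1/2}$ satisfies
$$\big|N_i-\|\theta_i\|\big|\le3\epsilon'\le\alpha S\sqrt J\,m^{-1/4}\le\alpha^2S/q.$$

*Step 2: block values.* If $N_i<\alpha S$, estimate $h(\theta_i)$ by $0$. Otherwise let $u=\theta_i/\|\theta_i\|$. We have $\|\theta_i/N_i-u\|\le\alpha/q$, so (3) gives $b_a(\theta_i/N_i)=b_a(u)+O(\alpha)$.

To estimate $b_a(u)$, draw $O(\alpha^{-2}\log T)$ lines through $a$. Estimate each coordinate of $\theta_i$ on these lines to within $\alpha^2S/(q\sqrt m)$, divide by $N_i$, and average the products in (1). The error is $O(\alpha)$, and the number of samples is $O(q^3m\log^2T/(\alpha^6S^2))$.

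Walk down the tree, following the signs of these estimates, to a leaf $\tilde\ell$. The soft minimum is $1$-Lipschitz in the maximum norm, so the estimates give $g_{\tilde\ell}(u)$ to within $O(\alpha)$. The path to any other leaf $\ell$ leaves the walk against an estimated sign, so $g_\ell(u)\le C\alpha$. This determines $G(u)$ to within $O(\alpha)$.

Every $h(\theta_i)$ is now known to within $O(\alpha S)$. The $JL$ estimates use $O(n^2q^{-36}S^{-2}\log^2T)\le T\alpha$ samples in total.

*Step 3: one block in full.* In the block with the largest estimated value, estimate each coordinate to within $\alpha S/\sqrt m$. This uses $O(m^2\alpha^{-2}S^{-2}\log T)=O(n^2q^{-36}S^{-2}\log T)\le T\alpha$ samples. The decision in this block's copy of $rK$ that maximizes the estimated payoff is within $O(\alpha\rho)$ of the best dense decision overall. Compare its estimated payoff with that of the best estimated coordinate decision, and play the winner in all remaining rounds.

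Steps 1–3 use at most $3T\alpha$ samples, each costing $O(\rho)$. Every later round costs $O(\alpha\rho)$. ∎

### B.4. Proof of Lemma 4

We may assume that the algorithm is deterministic. Call block $i$ *good* if $\ell(c^i)\in Y$.

*Choice of $Y$.* Each decision lies in a single block. So after any history, the posterior of $c^i$ is proportional on $\mathcal C$ to
$$\exp\big(\langle\zeta,c\rangle-\tfrac12c^\top Ac\big),\qquad\zeta=\lambda\sum y_sx_s,\quad A=\lambda^2\sum x_sx_s^\top,$$
where the sums run over the observations in block $i$. Let $\nu$ be the induced law of the leaf. Let $\mathcal L(\nu)$ be the list of leaves with mass above $2^{-L/4}$; it has at most $2^{L/4}$ elements. Call $(\zeta,A)$ *regular* if all its entries are at most $e^m$ in absolute value.

We claim that $Y$ can be chosen so that
$$\Pr(\text{block }i\text{ is good})\ge\frac1{2J},\qquad\nu(Y)\le\frac2J+\nu(\mathcal L(\nu))\ \text{ for all regular }(\zeta,A).\tag{5}$$
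Rounding the entries to multiples of $1/(100m^2)$ changes every posterior probability by a factor of at most $1.1$. It leaves $\exp O(m^3)$ possible laws $\nu'$.

Put each leaf in $Y$ independently with probability $1/J$. For each $\nu'$, consider the total mass of the leaves in $Y$ whose individual mass is at most $2^{1-L/4}$. Its mean is at most $1/J$. By Hoeffding's inequality, it deviates from its mean by more than $1/(2J)$ with probability at most $2\exp(-2^{L/4}/(4J^2))$. Since $L\ge\sqrt m$, some $Y$ avoids all these deviations.

This gives the second part of (5). It also gives the first, because the prior is one of the laws $\nu'$, and its atoms are at most $2^{-L/2}$ by Lemma 1 with $R=0$.

*Stopping.* Fix a round $t$. For each block $i$, stop as soon as the algorithm chooses a batch that either contains round $t$ or raises the number of decisions in block $i$ above $qT/J$. Let $H_i$ be the history before the feedback for that batch, and let $\nu_i$ be the corresponding law of the leaf.

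Call $i$ *targeted* if that batch exceeds this limit, or if it contains round $t$ with $x_t$ in block $i$. This event is determined by $H_i$. At most $J/q+1$ blocks are targeted, and the block of $x_t$ is one of them.

Let $E_i$ be the event $\ell(c^i)\in\mathcal L(\nu_i)$, so that $\Pr(E_i)=\mathbb E\,\nu_i(\mathcal L(\nu_i))$. We next show that
$$\Pr(E_i)\le1/(Jq).\tag{6}$$

*Dense decisions carry little information.* Let $P$ be the joint law of the codewords and $H_i$. Define $Q$ in the same way, except that dense decisions in block $i$ are answered using an independent $\vartheta\sim\mathcal N(0,s^2I)$ in place of $\theta_i$. We keep $\mathcal L(\nu_i)$ as the same function of $H_i$.

Following Kakade et al. (2005), adjoin to $P$ an unused variable $\vartheta\sim\mathcal N(\theta_i,s^2I)$. Dense decisions have norm at most $2r$, so data processing and the chain rule give
$$\mathrm{KL}(P\|Q)\le\frac{\|\theta_i\|^2}{2s^2}+2r^2s^2T .$$
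Here $\|\theta_i\|=S/\sqrt J$. Optimizing over $s$ yields $\mathrm{KL}(P\|Q)\le2r\|\theta_i\|\sqrt T\le2J\sqrt m$.

*Coordinate decisions reduce to reads.* Under $Q$, we can generate $H_i$ by reading few coordinates of $c^i$. Let $\tau_0=1/(\lambda^2q^4)$. The laws of the first $\tau_0$ responses at a coordinate, under its two possible signs, differ in total variation by at most $\lambda\sqrt{\tau_0}=q^{-2}$. They therefore share a common mixture component of weight $1-q^{-2}$.

In a preliminary round, read each coordinate independently with probability $q^{-2}$. Generate the first $\tau_0$ responses from the common component at unread coordinates, and from the remaining component at read ones. Abort if this would read more than $2m/q^2$ coordinates, which has probability at most $e^{-m/(3q^2)}$.

Then, for each batch, read the coordinates whose sample counts now exceed $\tau_0$. Before stopping there are at most $qT/(J\tau_0)=m/q^2$ of these. This procedure reads at most $3m/q^2$ coordinates in $M+1$ rounds. Applying Lemma 1 to a uniform guess from the list, and using $M\le L/q$, gives
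$$Q(E_i)\le2^{L/4}(m+1)^{M+1}2^{-L/2}+e^{-m/(3q^2)}\le2^{-L/8}.$$
By data processing for the indicator of $E_i$,
$$P(E_i)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E_i))}\le\frac{CJ\sqrt m}{L}=\frac{Cq^{207}}{\sqrt m}.$$
Since $v\ge600$, this proves (6).

*Conclusion.* By a Gaussian tail bound, the posterior parameters at $H_i$ are irregular with probability at most $1/(Jq)$. Combining this with (5) and (6),
$$\Pr(x_t\text{ lies in a good block})\le\sum_i\mathbb E\big[\mathbf 1\{i\text{ targeted}\}\,\nu_i(Y)\big]\le\Big(\frac Jq+1\Big)\frac2J+\frac2q\le\frac5q .$$
By (5) and independence, a good block exists with probability at least $1-e^{-1/2}$. So with probability at least $1/3$, a good block exists and $x_t$ lies in none.

On this event, Lemma 2 gives $f(x_t)\le\max\{\lambda,r\lambda\sqrt m\}=\rho/\sqrt J$, while the optimum is $(1+\eta/2)\rho/\sqrt J$. Each round therefore contributes expected regret at least $\eta\rho/(6\sqrt J)=\rho q^{-26}/6$. ∎

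### B.5. Completing the Proof

Use the set $Y$ of Lemma 4, whose choice does not depend on $S$.

In case 1, take $S=1$. Every $f\in\mathcal F_k$ meets the conditions of Lemma 3, and the instances of Lemma 4 have $\|\theta\|=1$.

In case 2, take $S=1/r$. Since $K$ contains the unit ball, $\|f\|_\infty\le1$ implies $\|\theta_i\|\le S$, so Lemma 3 applies. The instances of Lemma 4 have $\|f\|_\infty\le2/\sqrt J\le1$.

In both cases the ratio of the two regret bounds is at least $q^2/(6C)\ge q$. ∎

## C. Proof of Theorem 3

Matrix norms in this section are operator norms. We use four known facts.

- **(a)** If $N^{M+1}=0$, then $\|N+N^\top\|\le2\cos\frac{\pi}{M+2}\,\|N\|$ (Haagerup & de la Harpe, 1992).
- **(b)** For symmetric $d\times d$ matrices $\psi_t$ and independent standard normals $\xi_t$, we have $\mathbb E\|\sum\xi_t\psi_t\|\le(2\|\sum\psi_t^2\|\log2d)^{1/2}$ (Tropp, 2015, Theorem 4.1.1).
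- **(c)** A standard Gaussian $d\times s$ matrix has expected norm at most $\sqrt d+\sqrt s$ (Gordon's inequality).
- **(d)** Let $X=(X_0+X_0^\top)/\sqrt2$ with $X_0$ a standard Gaussian $d\times d$ matrix. Then $\mathbb E\lambda_{\max}(X)\ge2\sqrt d-C$. This follows by testing the tridiagonal model (Dumitriu & Edelman, 2002) on the unit vector that is constant on the first $\lceil\sqrt d\rceil$ coordinates and zero elsewhere.

Take $\Theta=\sigma X$, where
$$s=\Big\lfloor\frac d{400M^4}\Big\rfloor,\qquad\tau=\frac Ts,\qquad\sigma=\frac{\sqrt d}{4M^3\sqrt{8\tau\log2d}} .$$

*Extra information.* Fix a deterministic algorithm. Let $\Gamma_j$ be the sum of $x_tx_t^\top$ over batches $1,\dots,j$, and let $Q_0=I$. Let $P_j$ project onto the eigenvectors of $Q_{j-1}\Gamma_jQ_{j-1}$ with eigenvalue above $\tau$, and put $Q_j=Q_{j-1}-P_j$. Then $\|Q_j\Gamma_jQ_j\|\le\tau$. The ranks of the $P_j$ sum to at most $s$, because $\operatorname{tr}\Gamma_M\le T$.

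For the analysis, reveal $XP_j$ together with the feedback of batch $j$. The final posterior mean of $X$ is a sum of increments, $\hat X=\sum_jZ_j$. Given the past, $Z_j$ is a centered Gaussian whose covariance is dominated by that of $X$, and $Z_j=Q_{j-1}Z_jQ_{j-1}$. Thus
$$\hat X=N+N^\top+\sum_jP_jZ_jP_j+\sum_jQ_jZ_jQ_j,\qquad N=\sum_jQ_jZ_jP_j .$$

*The first terms.* The matrix $N$ is strictly block triangular, so $N^{M+1}=0$. Express its columns in orthonormal bases of the ranges of the $P_j$. Add conditionally independent Gaussian noise to each block of columns to make it standard, and pad with independent columns. The result is a standard Gaussian $d\times s$ matrix, so Jensen's inequality and (c) give $\mathbb E\|N\|\le\sqrt d+\sqrt s$. Completing the diagonal blocks in the same way to an $s\times s$ version of $X$ gives $\mathbb E\|\sum_jP_jZ_jP_j\|\le3\sqrt s$.

*The last term.* For $t$ in batches $1,\dots,j$, put $\psi_t=Q_jx_tx_t^\top Q_j$. On symmetric matrices supported on the range of $Q_j$, the prior covariance is $2\,\mathrm{Id}$. The posterior covariance after batch $j$ is $(\frac12\mathrm{Id}+\sigma^2\sum\psi_t\otimes\psi_t)^{-1}$. The conditional covariance of $Q_jZ_jQ_j$ is at most the difference of the two, and hence at most $4\sigma^2\sum\psi_t\otimes\psi_t$. Since $\|\sum\psi_t^2\|\le\tau$, fact (b) gives $\mathbb E\|Q_jZ_jQ_j\|\le\sigma\sqrt{8\tau\log2d}$.

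*Conclusion.* Using (a) and $2-2\cos\frac\pi{M+2}\ge M^{-2}$, we obtain
$$\mathbb E\|\hat X\|\le2\sqrt d-\frac{\sqrt d}{M^2}+5\sqrt s+\frac{\sqrt d}{4M^2}\le2\sqrt d-\frac{\sqrt d}{2M^2}.$$
Every decision satisfies $\mathbb Ef(x_t)\le\sigma\,\mathbb E\|\hat X\|$. By (d), its expected regret is at least $\sigma\sqrt d/(4M^2)$ for large $d$.

Instances with $\|\Theta\|>1$ contribute at most $2\sigma^2\,\mathbb E\|X\|^2\le C\sigma^2d$ per round. Since $\sigma\sqrt d$ is of order $M^{-5}/\sqrt{\log d}$, this is at most half of the preceding bound for large $d$. Summing over rounds proves the theorem. ∎
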